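\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\eps{\epsilon}

\begin{document}

\title{Which meshes trap random subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Gordon's escape through a mesh theorem says that a random subspace misses a subset $S$ of the sphere once its codimension exceeds the squared Gaussian width of $S$. Stojnic proved that this is optimal under a strong duality assumption, and asked for the class of all sets for which it is optimal. We determine that class in the linear regime, with no assumption of convexity, symmetry or regularity. A random subspace of the critical codimension passes within $o(1)$ of $S$ if and only if approximate nearest points of $S$ can be chosen so as not to increase the distance between two correlated random points of the sphere. Subspaces of slightly smaller codimension actually meet $S$ if and only if this property survives the removal of any set of small Hausdorff content.

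\vspace*{0.15in}\noindent{\bf Index Terms: Random subspaces; Gaussian width; non-convex sets; noise stability.}

\section{Introduction}\label{sec:intro}

Consider an under-determined system $Ax=y$, where $A=A_m$ is an $m\times n$ matrix of i.i.d.\ standard normals, and a method that recovers a structured $x$ by minimizing a regularizer over the solutions. The method fails when the null space of $A$ contains a bad direction. The bad directions form a subset $S$ of the unit sphere $S^{n-1}$, and $\ker A_m$ is a uniformly random subspace of codimension $m$. One therefore wants to know for which $m$ this subspace meets $S$.

The standard tool is the Gaussian width
\[
w=w(S)=Eh(g),\qquad h(g)=\max_{x\in S}g^Tx,\qquad g\sim N(0,I_n).
\]
We work in the \emph{linear} regime: $S=S_n$ is a sequence of compact sets with $w\ge c\sqrt n$ for a fixed $c>0$. Random errors $o(\cdot)$ are meant in probability, and ``whp'' means with probability tending to one. Gordon \cite{Gordon} proved that $\ker A_m$ misses $S$ whp when $m\ge(1+\eps)w^2$. Our subject is the converse.

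\begin{definition}
$S$ is a \emph{trap} if, for every $\eps\in(0,1)$ and $m=\lfloor(1-\eps)w^2\rfloor$, $\ker A_m$ meets $S$ whp.
\end{definition}

Stojnic \cite{Stojnic} showed that sets satisfying a strong duality assumption are traps. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} treated all convex cones by integral geometry, and Stojnic's argument grew into the convex Gaussian min-max theorem \cite{TOH}. Without convexity Gordon's bound can be improved for some sets \cite{StojnicLift}. A general scheme of improvements, conditional on a stationarity framework, is proposed in \cite{StojnicFl}. Exact free energies are now known for related non-convex models on the cube and the sphere \cite{CIM,OAI}. These works do not answer the question in \cite[Section 3.4]{Stojnic}: which sets are traps?

The answer needs two notions. We call $g,g'$ \emph{$\rho$-correlated} if $g'=\rho g+\sqrt{1-\rho^2}\,\xi$, with $g,\xi$ independent and $N(0,I_n)$.

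\begin{definition}
$S$ is \emph{stable} if, for every $\rho\in(0,1)$ and $\rho$-correlated $g,g'$, there are $x,x'\in S$, depending on $(g,g')$, such that
\[
g^Tx\ge w-o(\sqrt n),\qquad g'^Tx'\ge w-o(\sqrt n),\qquad x^Tx'\ge\rho-o(1).
\]
\end{definition}

The first two conditions say that $x,x'$ are approximate nearest points of $S$ to $g/|g|$ and $g'/|g'|$. The third says that they are no farther apart than $g/|g|$ and $g'/|g'|$, up to $o(1)$.

\begin{definition}
A union $N=N_n$ of open balls of radii $r_i$ is \emph{thin} if, for some fixed $\eps\in(0,1)$ and all large $n$,
\[
\sum_i\left(30\,r_i\sqrt n/w\right)^{(1-\eps)w^2}\le1 .
\]
\end{definition}

Our main result, Theorem \ref{thm:main}, is the following.

\medskip\noindent\underline{\textbf{Characterization of traps:}}
\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering $S$ is a trap if and only if, for every thin $N$,\\ the set $S\setminus N$ has width $w-o(\sqrt n)$ and is stable.}}
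\end{center}

Thin sets matter only for the difference between hitting $S$ and passing within $o(1)$ of it. Stability alone characterizes the latter (Theorem \ref{thm:approx}), and for sets with enough interior it also characterizes the former. Phelps \cite{Phelps} characterized convex sets by the non-expansiveness of their nearest point maps. Our result says that the part of convexity which matters for Gordon's theorem is non-expansiveness on random pairs.

Stability is a geometric relative of the de Almeida--Thouless condition for spin glasses \cite{AT}, and we borrow two ideas from that subject. Necessity adapts Toninelli's use \cite{Toninelli} of Guerra's bound \cite{Guerra}. Sufficiency adapts Bolthausen's iteration \cite{Bolthausen,BM}, which Montanari and Richard \cite{MR} used to match a Gaussian comparison bound on the orthant. Those arguments rely on product structure and an explicit Lipschitz nonlinearity. A general set provides neither.

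Section \ref{sec:key} recalls the tools we use. Section \ref{sec:main} derives the characterization. Section \ref{sec:disc} applies it, and Section \ref{sec:conc} concludes.

\section{Key theorems}\label{sec:key}

Throughout, $C$ denotes constants independent of $n$. Put $\sigma_m(S)=E\min_{x\in S}|A_mx|$. The minimum is $1$-Lipschitz in $A_m$, so it is within $O(1)$ of its mean in probability. For $m\le n$ we have $\|A_m\|\le3\sqrt n$ whp.

\begin{theorem}[\cite{Gordon}]\label{thm:gordon}
$\sigma_m(S)\ge\sqrt m-w(S)-1$. In particular $\ker A_m$ misses $S$ whp if $\sqrt m-w(S)\to\infty$.
\end{theorem}

Next let $\Sigma$ be a finite set of unit vectors and $H$ a random function on $\Sigma$. With independent standard Gaussian tensors $G_p$, put
\[
\mathcal H(x)=n^{3/8}\sum_{p\ge1}2^{-p}\vartheta_p\,G_p\cdot x^{\otimes p},\qquad Z=\sum_{x\in\Sigma}e^{H(x)+\mathcal H(x)} .
\]
The \emph{overlap array} consists of the inner products of independent samples from the Gibbs measure $e^{H+\mathcal H}/Z$. Its law is averaged over $H$ and the $G_p$, with $\vartheta$ fixed.

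\begin{theorem}[{\cite[Theorem 3.2 and Chapter 2]{Panchenko}}]\label{thm:gg}
Suppose $E|\log Z-E\log Z|=O(\sqrt n)$ uniformly in $\vartheta\in[0,3]^{\mathbb N}$. If the $\vartheta_p$ are i.i.d.\ uniform on $[1,2]$, the error in each Ghirlanda--Guerra identity tends to zero in probability over $\vartheta$. A limiting overlap array that satisfies these identities is non-negative, and off the diagonal it is a limit in law of overlap arrays of finite Ruelle cascades.
\end{theorem}

\noindent\textbf{Remark}: The first assertion is written in \cite{Panchenko} for the hypercube. Its proof uses only that the self-overlap is one.

\medskip
For a perfect matching $\pi$ of $2d$ points, let $t_\pi\in(\R^m)^{\otimes2d}$ be the product of Kronecker deltas along the pairs of $\pi$.

\begin{theorem}[see \cite{CM}]\label{thm:gram}
The $t_\pi$ span the $O(m)$-invariant tensors in $(\R^m)^{\otimes2d}$. Their Gram matrices, for all $m$, have common eigenspaces indexed by the partitions $\lambda$ of $d$, with eigenvalues $\prod_{(i,j)\in\lambda}(m+2j-i-1)$. Here $i$ is the row and $j$ the column of a cell.
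\end{theorem}

We also use Gaussian concentration and the inequalities of Slepian and Sudakov. Let $\gamma$ be a standard Gaussian measure and let $\mu$ have relative entropy $D$ with respect to $\gamma$. The transport inequality \cite{Talagrand} gives, for every $Ln^{-1/2}$-Lipschitz function $U$,
\begin{equation}\label{eq:transfer}
E_\mu|U-E_\gamma U|\le L(1+\sqrt{2D})/\sqrt n .
\end{equation}
Finally, let $\Phi$ be the normal distribution function and $I=\Phi'\circ\Phi^{-1}$. Bobkov's inequality \cite{Bobkov} gives $I(E_\gamma\psi)\le E_\gamma I(\psi)+E_\gamma|\nabla\psi|$ for Sobolev functions $0\le\psi\le1$.

\section{Characterizing the traps}\label{sec:main}

\subsection{A quadratic width}

Let $W=(G+G^T)/\sqrt2$, where $G$ is an $n\times n$ standard Gaussian matrix, and put
\[
q(S)=\tfrac12E\max_{x\in S}x^TWx .
\]
We will see in (\ref{eq:guerra}) that $q(S)\le w(S)$. So the next lemma strengthens Gordon's inequality in the linear regime.

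\begin{lemma}\label{lem:quad}
If $m/n$ is bounded away from $0$ and $\infty$, then $\sigma_m(S)\ge\sqrt m-q(S)-o(\sqrt n)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:mono}
\sigma_{m'}-\sqrt{m'}\le\sigma_m-\sqrt m+o(\sqrt n)\qquad\text{for } m\le m'=O(n).
\end{equation}
It suffices to prove this for nets of arbitrarily small fixed mesh, so assume $\log|S|=O(n)$. Fix $b>0$. For $m\le k\le m'$ take $H(x)=-\frac b2|A_kx|^2$ in Theorem \ref{thm:gg}. Its hypothesis follows from the Gaussian Poincar\'e inequality. Write $\langle\cdot\rangle_k$ for the Gibbs average and put $F_k=-\frac2bE\log(Z/|S|)$, averaged over $\vartheta$ too. Since $E\max|\mathcal H|=o(n)$, the Gibbs variational formula gives
\begin{equation}\label{eq:F}
\sigma_k^2\le E\langle|A_kx|^2\rangle_k\le F_k+o(n),\qquad F_k\le\sigma_k^2+\tfrac2b\log|S|+o(n).
\end{equation}
Let $z$ be the inner product of $x$ with row $k+1$. For fixed $\vartheta$ put $\phi(\beta)=-E\log\langle e^{-\beta z^2/2}\rangle_k$. This function is concave, with $\phi(0)=0$ and $0\le\phi'\le\frac12$. By the symmetry of the rows,
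\begin{equation}\label{eq:row}
F_{k+1}-F_k=\tfrac2bE_\vartheta\phi(b),\qquad 2E_\vartheta\phi'(b)=\frac{E\langle|A_{k+1}x|^2\rangle_{k+1}}{k+1}.
\end{equation}

The number $\phi(\beta)$ is a continuous functional of the law of the overlap array. Indeed, adding $\iota>0$ inside the logarithm changes it by at most $E\log(1+\iota e^{\beta\langle z^2\rangle/2})$. This is uniformly small for small $\iota$, because $E\langle z^2\rangle^2\le3$. The logarithm can then be approximated by polynomials on $[\iota,1+\iota]$, and each moment of $\langle e^{-\beta z^2/2}\rangle$ is the mean of a continuous function of finitely many overlaps.

For a Ruelle cascade with overlap distribution function $\zeta$ and self-overlap one, the cascade recursion \cite[Chapter 2]{Panchenko} evaluates this functional as $-\Psi(0,0)$, where
\[
\Psi_t+\tfrac12(\Psi_{zz}+\zeta(t)\Psi_z^2)=0,\qquad\Psi(1,z)=-\beta z^2/2 .
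\]
The solution is $\Psi=-\frac\beta2\big(a(t)z^2+\int_t^1a\big)$, with $a(t)=(1+\beta\int_t^1\zeta)^{-1}$. Hence, whenever the arrays converge to one satisfying the Ghirlanda--Guerra identities, $\phi(\beta)\to\frac\beta2\int_0^1a$ for all $\beta>0$. By concavity $\phi'(\beta)\to\frac12\int_0^1a^2$.

Cauchy--Schwarz, compactness and Theorem \ref{thm:gg} now give $\frac2b\phi(b)\le\sqrt{2\phi'(b)}+o(1)$ in probability over $\vartheta$, along any sequence $k=k_n$. By (\ref{eq:F}) and (\ref{eq:row}), uniformly in $k$,
\[
F_{k+1}-F_k\le\sqrt{(F_k+o(n))/k}+o(1).
\]
For fixed $\delta>0$ and large $n$, the numbers $\tilde F_k=F_k+\delta n$ therefore satisfy $\tilde F_{k+1}-\tilde F_k\le(\tilde F_k/k)^{1/2}$. So $\tilde F_{k+1}^{1/2}\le\tilde F_k^{1/2}+1/(2\sqrt k)$. Sum over $k$, use (\ref{eq:F}), and let $\delta\to0$ and $b\to\infty$. This proves (\ref{eq:mono}).

Now take $m'=Dn$ with $D$ a large integer. The matrices $(m'I-A_{m'}^TA_{m'})/\sqrt{m'n}$ and $W/\sqrt n$ are orthogonally invariant. Couple them so that their ordered eigenvalues have the same eigenvectors. By the Marchenko--Pastur and Wigner laws, together with convergence of the extreme eigenvalues, their difference has norm at most $\omega(D)$ whp, where $\omega(D)\to0$ as $D\to\infty$. Hence
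\[
\sigma_{m'}=\sqrt{m'}-q(S)+O\big((\omega(D)+D^{-1/2})\sqrt n\big).
\]
Combine this with (\ref{eq:mono}) and let $D\to\infty$.
\end{proof}

\subsection{Correlated maximizers}\label{sec:corr}

The statements of this subsection and the next are unaffected when $S$ is replaced by a $1/n$-net, so in both we take $S$ finite. To avoid repeated passage to subsequences, limits in both are taken along an arbitrary fixed non-principal ultrafilter. This loses nothing, since a sequence tends to zero if and only if it does so along every such ultrafilter.

Put $V_0(g,x)=\min\{1,(w-g^Tx)_+/\sqrt n\}$. A \emph{cost} is a sequence of functions $V(g,x)$ that are $Cn^{-1/2}$-Lipschitz in $g$ and satisfy $V_0\le V\le C$. For $\rho$-correlated $g,g'$ let
\begin{equation}\label{eq:Delta}
\Delta_V(\rho)=\lim_nE\min_{x,x'\in S}\big[V(g,x)+V(g',x')+(\rho-x^Tx')_+\big].
\end{equation}
The expectations are equicontinuous in $\rho\in[0,1]$, so the limit is uniform and continuous. The minimum is a $Cn^{-1/2}$-Lipschitz function of $(g,\xi)$, so (\ref{eq:transfer}) applies to it. Call $V$ \emph{stable} if $\Delta_V\equiv0$. Thus $S$ is stable if and only if $V_0$ is.

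We start with the familiar fact that there are few essentially different near-maximizers (compare \cite{DEZ}).

\begin{lemma}\label{lem:list}
Let $n^{-1/4}\le\delta<1$. Whp, every $\delta^{1/4}$-separated subset of $\Lambda_\delta(g)=\{x\in S:V_0(g,x)\le\delta\}$ has at most $e^{C\sqrt\delta\,n}$ points, where $C$ is absolute.
\end{lemma}

\begin{proof}
The function $g\mapsto E_\xi h(g+\sqrt\delta\,\xi)$ is $1$-Lipschitz with mean $\sqrt{1+\delta}\,w$, so it is at most $w+\delta\sqrt n$ whp. If $\Lambda_\delta(g)$ is non-empty, the function is at least $w-\delta\sqrt n+\sqrt\delta\,w(\Lambda_\delta(g))$. Hence $w(\Lambda_\delta(g))\le2\sqrt{\delta n}$, and Sudakov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:tree}
1) If $\Delta_V$ has zeros $\tau<1$ arbitrarily close to $1$, then $V$ is stable.

2) If $V',V''$ are costs and $\min(V',V'')$ is stable, then $V'$ or $V''$ is stable.
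\end{lemma}

\begin{proof}
Suppose $\Delta_V(\tau)=0$ with $0<\tau<1$, and let $\delta\to0$ slowly. Let $\mathcal L(g)$ be a maximal $\delta^{1/4}$-separated subset of $\{x:V(g,x)\le\delta\}$. Replace it by a fixed point of $S$ if it is empty or exceeds the bound of Lemma \ref{lem:list}. For $\tau$-correlated $g,g'$ we can pick $x\in\mathcal L(g)$ and $x'\in\mathcal L(g')$ with both costs $o(1)$ and $x^Tx'\ge\tau-o(1)$. After symmetrization, the law of $((g,x),(g',x'))$ defines a stationary reversible Markov chain.

Run this chain along a fixed finite tree, obtaining states $(g_v,x_v)$. Given $g$, the mutual information between $x$ and $g'$ is at most $C\sqrt\delta\,n=o(n)$. By the chain rule, the law of $(g_v)$ has relative entropy $o(n)$ with respect to the Gaussian chain in which vertices at distance $j$ are $\tau^j$-correlated. Consider the minimum in (\ref{eq:Delta}), for any cost and $\rho=\tau^j$, evaluated at two vertices at distance $j$. By (\ref{eq:transfer}) it converges in probability to the corresponding $\Delta(\tau^j)$. To bound this limit, it is enough to bound the minimum with probability bounded away from zero.

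For 1), use a path. The transition operator $Q$ is self-adjoint, and $x$ has norm one in $L^2$. Jensen's inequality for its spectral measure gives
\[
Ex_0^Tx_{2j}=(x,Q^{2j}x)_{L^2}\ge(x,Qx)_{L^2}^{2j}\ge\tau^{2j}-o(1).
\]
So for each $\eps>0$ the event $x_0^Tx_{2j}\ge\tau^{2j}-\eps$ has probability bounded away from zero. Hence $\Delta_V(\tau^{2j})=0$ for all $j\ge1$. Letting $\tau\to1$ shows that the zeros of $\Delta_V$ are dense.

For 2), take $V=\min(V',V'')$ and a star with $2L$ leaves, where $L>\tau^{-2}$. Whp one of the two costs is $o(1)$ at $L$ of the leaves. The average of these $L$ vectors has inner product at least $\tau-o(1)$ with the central vector, so two of them have inner product at least $\tau^2-1/L-o(1)$. There are boundedly many choices of the cost and the pair. Hence $\min(\Delta_{V'},\Delta_{V''})(\tau^2)\le1/L$ for every large $L$. So one of the two functions has zeros arbitrarily close to $1$, and 1) applies.
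\end{proof}

\begin{lemma}\label{lem:nec}
Always $q(S)\le w$. If $q(S)=w-o(\sqrt n)$, then $S$ is stable.
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion in $\R^n$. For $\theta>0$ put
\[
\Psi(t,y)=\theta^{-1}\log E\big[e^{\theta h(B_1)}\,\big|\,B_t=y\big],\qquad r(t)=E|\nabla\Psi(t,B_t)|^2\le1 .
\]
Since $\Psi_t+\frac12\Delta_y\Psi+\frac\theta2|\nabla\Psi|^2=0$, we have $E\Psi(\rho,B_\rho)=w+\frac\theta2\int_\rho^1r$.

We recall Guerra's one-step bound \cite{Guerra}, in the form of \cite{ASS}. Put $c_{ii}=1$ and $c_{ij}=\rho$ for $i\ne j$. Take Gaussian vectors $g_i$ with covariances $c_{ij}I_n$, and Gaussian scalars $z_i$, independent of $W$, with covariances $c_{ij}^2/2$. The processes $\frac12x^TWx+z_i$ and $g_i^Tx$ have variance one. The first has larger covariances, because $\frac12(x^Tx')^2+\frac12c_{ij}^2\ge c_{ij}\,x^Tx'$.

Add $e_i/\theta$ to both processes, where $(e_i)$ is an independent Poisson process of intensity $e^{-s}ds$, and apply Slepian's inequality. For i.i.d.\ $Y_i$ one has $E\max(e_i/\theta+Y_i)=E\max e_i/\theta+\theta^{-1}\log Ee^{\theta Y_1}$. Using this conditionally on the common parts of the $g_i$ and of the $z_i$, we get $q(S)+\frac\theta4(1-\rho^2)\le E\Psi(\rho,B_\rho)$. That is,
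\begin{equation}\label{eq:guerra}
q(S)\le w+\frac\theta2\int_\rho^1(r(t)-t)\,dt .
\end{equation}
The case $\rho=1$ is the first claim. Under the hypothesis of the second, choose $\theta=o(\sqrt n)$ with $(w-q(S))/\theta\to0$. Then $\lim_n\int_\rho^1(r(t)-t)\,dt\ge0$ for every $\rho$.

Given $B_t$, draw $g,g'$ independently from the conditional law of $B_1$ tilted by $e^{\theta h}$. Let $x,x'$ be their maximizers over $S$. Then $r(t)=Ex^Tx'$. Since $h$ is $1$-Lipschitz, the relative entropy $D$ of each tilt satisfies $D\le\theta\sqrt{2D}$. So $(g,g')$ has relative entropy at most $4\theta^2=o(n)$ with respect to a $t$-correlated pair. By (\ref{eq:transfer}), $V_0(g,x)$ and $V_0(g',x')$ are $o(1)$, and
\[
(t-x^Tx')_+\ge\Delta_{V_0}(t)-o(1),
\]
with errors that are small in $L^1$ uniformly in $t$.

Suppose $\Delta_{V_0}>0$ on some interval $[\rho,1)$. Then $r(t)\le t-\Delta_{V_0}(t)+o(1)$ uniformly on each $[\rho,1-\delta]$, and
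\[
\lim_n\int_\rho^1(r(t)-t)\,dt\le-\int_\rho^{1-\delta}\Delta_{V_0}+\frac{\delta^2}2 .
\]
This is negative for small $\delta$, a contradiction. Lemma \ref{lem:tree} finishes the proof.
\end{proof}

\subsection{Finding a point close to the subspace}\label{sec:iter}

Stability supplies one good pair of near-maximizers. To run an iteration we need a near-maximizer that can follow the field through many moves not known in advance. We obtain it by adding the price of the next move to the cost. For a cost $V$ define
\begin{align*}
f_\rho(g',x)&=\min_{x'\in S}\big[V(g',x')+(\rho-x^Tx')_+\big],\\
U_\rho(g,x)&=E_\xi f_\rho\big(\rho g+\sqrt{1-\rho^2}\,\xi,\,x\big),\qquad V^+=V+\max_{0\le\rho\le1}U_\rho .
\end{align*}
Then $V^+$ is again a cost.

\begin{lemma}\label{lem:next}
1) Let $J$ be fixed and let $\Gamma$ be an $n\times J$ standard Gaussian matrix. Let unit vectors $c,c'\in\R^J$ with $\rho=c^Tc'\ge0$, and a point $x\in S$, depend on $\Gamma$ arbitrarily. If $V_0(\Gamma c,x)=o(1)$, then $f_\rho(\Gamma c',x)=U_\rho(\Gamma c,x)+o(1)$.

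2) If $V$ is stable, so is $V^+$.
\end{lemma}

\begin{proof}
1) Fix $\delta\in(0,1)$. First let $c,c'$ be deterministic, and condition on $g=\Gamma c$. For each $x$, the difference $f_\rho(\Gamma c',x)-U_\rho(g,x)$ is centered and sub-Gaussian at scale $Cn^{-1/2}$. It is also $2$-Lipschitz in $x$. By Lemma \ref{lem:list} and a union bound, whp its absolute value is at most $C\delta^{1/4}$ on all of $\Lambda_\delta(g)$.

When $\|\Gamma\|\le2\sqrt n$, moving $c,c'$ by $\eps$ changes this difference, and also $V_0(\Gamma c,x)$, by at most $C\sqrt\eps$. Take a sufficiently fine finite net of pairs $(c,c')$, and then let $\delta\to0$.

2) Let $\tilde V\ge V$ be any stable cost. Fix $\rho$ and $\eps>0$. Then $\tilde V$ is the minimum of the costs
\[
\tilde V+(U_\rho-\eps)_+\qquad\text{and}\qquad\tilde V+(\eps-U_\rho)_+ .
\]
If the second were stable, a minimizing pair at correlation $\rho$ would have $V_0(g,x)=o(1)$, $U_\rho(g,x)\ge\eps-o(1)$ and $f_\rho(g',x)=o(1)$. This contradicts 1). By Lemma \ref{lem:tree} the first cost is stable. As $\eps$ is arbitrary, $\tilde V+U_\rho$ is stable.

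By induction, $V$ plus any finite sum of functions $U_\rho$ is stable. Finally, $|U_\rho-U_{\rho'}|\le C|\rho-\rho'|^{1/2}$ when $|g|\le2\sqrt n$, so $V^+$ is stable.
\end{proof}

\begin{lemma}\label{lem:suff}
If $S$ is stable and $m/n$ is bounded away from $0$ and $\infty$, then $\sigma_m(S)\le|\sqrt m-w|+o(\sqrt n)$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and an integer $J\ge2$ with $(1-\eta)^J\le\eta$. By Lemma \ref{lem:next}, the costs $V_{j+1}=V_j^+$ are all stable.

\emph{Exposing $A$.} We will choose orthonormal $v_k\in\R^m$ and orthonormal $u_k\in\R^n$ adaptively, and expose $A^Tv_1,Au_1,\dots,A^Tv_J,Au_J$ in this order. Let $\gamma_k$ be $A^Tv_k$ with its coordinates along $u_1,\dots,u_{k-1}$ replaced by fresh standard normals. Let $\chi_k$ be $Au_k$ with its coordinates along $v_1,\dots,v_k$ replaced in the same way.

At each stage the unexposed block of $A$ is standard Gaussian given the past. So all the $\gamma_k$ and $\chi_k$ are independent standard Gaussian vectors. For $j\le k$ we have $v_j^TAu_k=\gamma_j^Tu_k$, while for $j>k$ the number $\gamma_j^Tu_k$ is one of the fresh normals. Hence, uniformly over unit vectors $x$ in the span of the $u_k$,
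\begin{equation}\label{eq:cond}
Ax=\chi(x)+\sum_{j\le J}(\gamma_j^Tx)\,v_j+o(\sqrt n),\qquad\text{where }\chi(x)=\sum_k(u_k^Tx)\chi_k .
\end{equation}

\emph{The iteration.} Let $\chi_0\sim N(0,I_m)$ be independent of everything else, and put $y_1=-\chi_0/|\chi_0|$. For $k=1,\dots,J$ do the following.
\begin{enumerate}
\item Choose $v_k$ so that $y_k\in\mathrm{span}(v_1,\dots,v_k)$, and put $g_k=\sum_{j\le k}(v_j^Ty_k)\gamma_j$.
\item Let $x_k\in S$ minimize $V_{J-k}(g_k,x)+(\rho_k-x_{k-1}^Tx)_+$, where $\rho_k=y_{k-1}^Ty_k$. For $k=1$ omit the second term.
\item Choose $u_k$ so that $x_k\in\mathrm{span}(u_1,\dots,u_k)$. Let $y_{k+1}$ be the unit vector in the direction of $-\sqrt\eta\,\chi_0-\sqrt{1-\eta}\,\chi(x_k)$.
\end{enumerate}
The Gram matrix of $\chi_0,\dots,\chi_J$ is $m(I+o(1))$. Therefore
\[
\rho_2=\sqrt\eta+o(1),\qquad\rho_{k+1}=\eta+(1-\eta)\,x_{k-1}^Tx_k+o(1)\quad(2\le k\le J).
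\]
Stability of $V_{J-1}$ gives $V_{J-1}(g_1,x_1)=o(1)$. Apply part 1) of Lemma \ref{lem:next} repeatedly, with $\Gamma=(\gamma_1,\dots,\gamma_J)$ and with $c,c'$ the coordinate vectors of $y_{k-1},y_k$. By induction,
\[
V_{J-k}(g_k,x_k)=o(1),\qquad x_{k-1}^Tx_k\ge\rho_k-o(1),\qquad\rho_{k+1}\ge1-(1-\eta)^k-o(1).
\]
In particular $|y_{J+1}-y_J|\le2\sqrt\eta$ whp, so $\chi(x_J)=-\sqrt m\,y_J+O(\sqrt{\eta n})$.

Now take $x=x_J$ in (\ref{eq:cond}). The sum there has norm at most $\max_{|c|=1}h(\Gamma c)=w+o(\sqrt n)$. Its inner product with $y_J$ is $g_J^Tx_J\ge w-o(\sqrt n)$. So the sum equals $wy_J+o(\sqrt n)$, and whp
\[
Ax_J=(w-\sqrt m)\,y_J+O(\sqrt{\eta n}).
\]
The implied constant does not depend on $\eta$. Let $\eta\to0$.
\end{proof}

Together these lemmas settle the approximate form of the question.

\begin{theorem}[When Gordon's inequality is tight]\label{thm:approx}
Let $S\subset S^{n-1}$ be compact with $w\ge c\sqrt n$. The following are equivalent.
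\begin{enumerate}
\item[(a)] $S$ is stable.
\item[(b)] $\sigma_m(S)=\sqrt m-w+o(\sqrt n)$ for every sequence $m$ with $w^2\le m=O(n)$.
\item[(c)] The same holds for one such sequence.
\item[(d)] $E\max_{x\in S}x^TWx=2w+o(\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:suff} and Theorem \ref{thm:gordon} give (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Lemma \ref{lem:quad} and $q(S)\le w$ give (c)$\Rightarrow$(d). Lemma \ref{lem:nec} gives (d)$\Rightarrow$(a).
\end{proof}

\subsection{From near misses to hits}\label{sec:exact}

We return to compact $S$ and ordinary limits. Let $\mathcal A_k$ be the event that $\ker A_k$ meets $S$, where $A_k$ consists of the first $k$ rows, and let $p_k=P(\mathcal A_k)$. Call a function of $A_m$ \emph{invariant} if it is unchanged by $A_m\mapsto OA_m$ for all $O\in O(m)$. Its Wiener chaos expansion has only even terms, $f=\sum_df_{2d}$. The key fact is that forgetting rows smooths an invariant function.

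\begin{lemma}\label{lem:smooth}
Let $m=k+2l$ and let $f\in L^2$ be invariant. Then $E_kf=E[f|A_k]$ satisfies
\[
\|E_kf\|_2^2\le\sum_d\Big(\prod_{i=0}^{l-1}\frac{k+2i}{k+2i+2d}\Big)\|f_{2d}\|_2^2 .
\]
\end{lemma}

\begin{proof}
$E_k$ preserves each chaos. By Theorem \ref{thm:gram}, the kernel of $f_{2d}$ has the form $\sum_\pi t_\pi\otimes b_\pi$ with $b_\pi\in(\R^n)^{\otimes2d}$. The operator $E_k$ replaces each $t_\pi$ by its analogue over $\R^k$. So it suffices to compare the eigenvalues of the two Gram matrices.

If $\lambda$ has more than $k$ rows, its eigenvalue for $k$ is zero. Otherwise the ratio of the eigenvalues is the product over cells of $(k+e)/(m+e)$, with $e=2j-i-1$. Each factor increases with $e$, and the $s$-th cell in reading order has $e\le2(s-1)$. So the ratio is at most $\prod_{s=0}^{d-1}(k+2s)/(m+2s)$, which equals the stated product.
\end{proof}

\begin{lemma}\label{lem:boost}
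For every $\eps>0$ there is $\kappa>0$ such that, if $2\eps n\le k_0\le n$ and $p_{k_0}\ge e^{-\kappa n}$, then $p_k\to1$ for $k\le k_0-\eps n$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the average of $1_{\mathcal A_k}$ over the action of $O(k+2)$ on $A_{k+2}$. Then $0\le\varphi\le1$, $E\varphi=p_k$, and $\varphi=1$ on $\mathcal A_{k+2}$. Thus $E[\varphi1_{\varphi<1}]\le D:=p_k-p_{k+2}$.

This averaging is the adjoint of $E_k$ on invariant functions. So Lemma \ref{lem:smooth} with $l=1$ gives $(1+2d/k)\|\varphi_{2d}\|_2^2\le\|(1_{\mathcal A_k})_{2d}\|_2^2$. Summing over $d$,
\[
E|\nabla\varphi|^2\le k\,E\varphi(1-\varphi)\le kD .
\]
Since $\nabla\varphi=0$ a.e.\ on $\{\varphi=1\}$, Cauchy--Schwarz gives $E|\nabla(\varphi^2)|\le2\sqrt k\,D$. Also $I(t^2)\le Ct1_{t<1}$ on $[0,1]$. Bobkov's inequality now yields
\[
I(E\varphi^2)\le C\sqrt n\,D,\qquad\text{where }p_{k+2}\le E\varphi^2\le p_k .
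\]
Put $z_k=\Phi^{-1}(p_k)$ and suppose $|z_{k+2}|\le\sqrt n$. If $z_k-z_{k+2}\le n^{-1/2}$, then $\Phi'$ varies by a bounded factor on $[z_{k+2},z_k]$, so $D\le C(z_k-z_{k+2})I(E\varphi^2)$. In all cases, then, $z_k-z_{k+2}\ge1/(C\sqrt n)$. Start from $z_{k_0}\ge-\sqrt{2\kappa n}$ and take $\lfloor\eps n/2\rfloor$ steps. If $\kappa$ is small, the resulting $z_k$ tends to $+\infty$.
\end{proof}

Call $y\in S^{n-1}$ \emph{$(K,M,s)$-dense} if some probability measure on the points of $S$ within distance $s$ of $y$ gives every ball of radius $\tau s$ mass at most $K^n\tau^M$, for all $\tau>0$. The next lemma shows that passing close to a dense point is enough for a hit, after a few rows are dropped.

\begin{lemma}\label{lem:hit}
For all $K\ge1$ and $\eps>0$ there is $s_0>0$ with the following property. Fix $s\le s_0$. Let $m\ge3\eps n$ and $m+\eps n\le M\le n$. Suppose that, with probability bounded away from zero, some $(K,M,s)$-dense point $y$ has $|A_my|\le Ks\sqrt n$. Then $p_k\to1$ for $k\le m-2\eps n$.
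\end{lemma}

\begin{proof}
Here $C$ may depend on $K$ and $\eps$, but not on $s\le\frac12$. Put $A=A_m$ and $l=\lfloor\eps n/2\rfloor$. Let $\mathcal D$ be a maximal $s$-separated set of dense points, so that $|\mathcal D|\le(3/s)^n$.

\emph{Step 1: $A$ collapses no dense piece.} For $y\in\mathcal D$, let $\nu_y$ be the image of its measure under $x\mapsto\xi=(x/x^Ty-y)/s$. It lives in the ball of radius $2$ of $y^\perp$ and gives balls of radius $\tau$ mass at most $K^n\tau^M$. Moreover $Ax=0$ if and only if $Ay=-sA\xi$.

Let $\pi_y$ be the density of $-A\xi$ when $\xi\sim\nu_y$. It depends only on $A|_{y^\perp}$. Put $\mathcal E_y=\int\pi_y^2$, with $\mathcal E_y=\infty$ if there is no density. We use a higher-moment version of the energy argument for projections \cite{Mattila}. If $\phi_t$ is the $N(0,tI_m)$ density, Plancherel's theorem shows that $\iint\phi_t(A(\xi-\xi'))\,d\nu_y\,d\nu_y$ increases to $\mathcal E_y$ as $t\downarrow0$. Conditioning successively on the vectors $A(\xi_i-\xi_i')$ gives
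\[
E\,\mathcal E_y^l\le\int\prod_{i=1}^l\mathrm{dist}\big(\xi_i-\xi_i',\ \mathrm{span}_{j<i}(\xi_j-\xi_j')\big)^{-m}\,d\nu_y^{\otimes2l}.
\]
For $\tau\le1$, the $\tau$-neighborhood of an affine space of dimension less than $l$ has $\nu_y$-mass at most $(C/\tau)^lK^n(2\tau)^M\le C^n\tau^{m+1}$. Integrating over $\xi_l,\dots,\xi_1$ in turn gives $E\mathcal E_y^l\le C^{nl}$. By Markov's inequality, with a larger $C$, the bound $\mathcal E_y\le C^n$ fails with probability at most $e^{-nl}$. So whp it holds for all $y\in\mathcal D$.

\emph{Step 2: a doubling radius.} Let $Z_R(A)$ count the $y\in\mathcal D$ with $|Ay|\le Rs\sqrt n$. Put $R_i=3^i(K+6)$ and $L=\lceil8/\eps\rceil$. With probability bounded away from zero, $Z_{R_0}\ge1$. Always $Z_{R_L}\le(3/s)^n$. So for some $R=R_i$ with $i<L$, the invariant event
\[
\mathcal G=\Big\{\|A\|\le3\sqrt n,\ \ \max_y\mathcal E_y\le C^n,\ \ Z_R\ge1,\ \ Z_{3R}\le(3/s)^{\eps n/8}Z_R\Big\}
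\]
has probability bounded away from zero.

\emph{Step 3: planting a hit.} For $A\in\mathcal G$, choose $y$ uniformly among the points counted by $Z_R(A)$, and draw $\xi\sim\nu_y$. Discard the outcome if $\pi_y(-A\xi)>2\mathcal E_y$, which has conditional probability at most $\frac12$. Otherwise let $A'$ agree with $A$ on $y^\perp$, and set $A'y=-sA\xi$. Then $\ker A'$ meets $S$, the point $y$ is counted by $Z_R(A')$, and $\|A'-A\|_{HS}\le2Rs\sqrt n$. The last bound implies
\[
Z_R(A')\le Z_{3R}(A)\le(3/s)^{\eps n/8}Z_R(A).
\]
The resulting sub-probability law of $A'$ has an invariant density $f$ with respect to the Gaussian law. It is supported on $\mathcal A_m$, and $Ef$ is bounded away from zero. Integrating over the old value $v=Ay$, the contribution of a given $y$ to $f(A')$ is at most
\[
\frac{2C^ns^{-m}}{\phi_1(A'y)}\cdot\frac{(3/s)^{\eps n/8}}{Z_R(A')}\int_{|v|\le Rs\sqrt n}\phi_1(v)\,dv\ \le\ \frac{C^ns^{-\eps n/8}}{Z_R(A')}.
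\]
At most $Z_R(A')$ points contribute. Hence $\|f\|_2^2\le\|f\|_\infty\le C^ns^{-\eps n/8}$.

\emph{Step 4: forgetting rows.} Let $P_s$ be the Ornstein--Uhlenbeck semigroup, which multiplies chaos of degree $j$ by $e^{-sj}$. A Gaussian shift and Cauchy--Schwarz give, for $\psi\in L^2$,
\[
|P_s\psi(A')|\le\big(P_s\psi^2(A)\big)^{1/2}\exp\Big(\frac{\|A'-A\|_{HS}^2}{2(e^{2s}-1)}\Big).
\]
Taking expectations gives $|E[\psi\,P_sf]|\le e^{Csn}\|\psi\|_2$, that is, $\|P_sf\|_2\le e^{Csn}$.

Apply Lemma \ref{lem:smooth} with $k_0=m-2l$, and split the sum at degree $2d=n/\sqrt s$. This gives
\[
\|E_{k_0}f\|_2^2\le e^{2\sqrt s\,n}\|P_sf\|_2^2+s^{l/2}\|f\|_2^2\le e^{C\sqrt s\,n}
\]
for small $s$ and large $n$. Since $E_{k_0}f$ is supported on $\mathcal A_{k_0}$, we get $p_{k_0}\ge(Ef)^2e^{-C\sqrt s\,n}$. If $s_0$ is small enough, Lemma \ref{lem:boost} completes the proof.
\end{proof}

We can now prove the characterization.

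\begin{theorem}[Which meshes trap]\label{thm:main}
Let $S\subset S^{n-1}$ be compact with $w=w(S)\ge c\sqrt n$. Then $S$ is a trap if and only if, for every thin $N$, the set $S\setminus N$ has width $w-o(\sqrt n)$ and is stable.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $N$ be thin with parameter $\eps$, and put $T=S\setminus N$. Take $0<\eps'<\min(\eps,\frac12)$ and $m=\lfloor(1-\eps')w^2\rfloor$. In each ball of $N$ that meets the sphere, fix a unit vector $y_i$. If $\|A_m\|\le3\sqrt n$ and that ball contains a point of $\ker A_m$, then $|A_my_i|\le6r_i\sqrt n$. The last event has probability at most
\[
\big(6r_i\sqrt{en/m}\big)^m\le\big(15r_i\sqrt n/w\big)^m,
\]
and these bounds sum to at most $2^{-m}$. So if $S$ is a trap, $\ker A_m$ meets $T$ whp.

As $\eps'$ is arbitrarily small, Theorem \ref{thm:gordon} gives $w(T)=w-o(\sqrt n)$. Put $m'=\lceil w(T)^2\rceil$. A point $x\in T\cap\ker A_m$, chosen independently of the later rows, has $|A_{m'}x|^2\le2\eps'n$ whp. Hence $\sigma_{m'}(T)=o(\sqrt n)$, and $T$ is stable by Theorem \ref{thm:approx}.

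\emph{Sufficiency.} Fix a small $\eps>0$ and put $M=w^2-2\eps n$. We show that, outside a thin set, every point of $S$ is near a dense point.

Let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $S$. Form a forest by attaching each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$. A ray through $y\in\mathcal N_j$ converges to a point of $S$ within $s_j=2^{1-j}$ of $y$. By K\"onig's lemma every point of $S$ is the limit of a ray.

Give each vertex of level $j$ the capacity $2^{-jM}$. Let $\mathrm{cut}(y)$ be the infimum of the total capacities of vertex sets, at or below $y$, that meet all rays through $y$. It is the smaller of the capacity of $y$ and the sum of $\mathrm{cut}$ over the children of $y$. Call $y$ \emph{full} if $\mathrm{cut}(y)$ equals its capacity.

By the max-flow min-cut theorem \cite{LP}, the rays through a full $y\in\mathcal N_j$ carry a probability measure that gives each descendant of level $i$ mass at most $2^{-(i-j)M}$. Suppose $2^{-i}<\tau s_j\le2^{1-i}$. The rays ending in a given ball of radius $\tau s_j$ pass through at most $9^n$ vertices of level $i$. So $y$ is $(18,M,s_j)$-dense.

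Fix $j_0$ with $s_{j_0}\le s_0$, where $s_0$ comes from Lemma \ref{lem:hit} with $K=18$. For $j_1>j_0$, consider the vertices of level $j_1$ that have no full ancestor at the levels $j_0\le j<j_1$. Their values of $\mathrm{cut}$ sum to at most $|\mathcal N_{j_0}|\le(3\cdot2^{j_0})^n$. So the limits of their rays lie in a union $N$ of open balls with
\[
r_i\le3\cdot2^{-j_1},\qquad\sum_ir_i^M\le2\,(9\cdot2^{j_0})^n .
\]
For a large fixed $j_1$ this gives $\sum_i(30r_i\sqrt n/w)^{M+\eps n}\le1$. Since $M+\eps n\le(1-\eps)w^2$, the set $N$ is thin.

Put $m=\lfloor M-\eps n\rfloor$. By hypothesis and Theorem \ref{thm:approx}, some $x\in S\setminus N$ has $|A_mx|=o(\sqrt n)$. This $x$ is within $s_j$ of a full vertex $y$ of some level $j\in[j_0,j_1)$, so $|A_my|\le4s_j\sqrt n$ whp. There are boundedly many levels. Along subsequences we may therefore fix one that occurs with probability bounded away from zero. Lemma \ref{lem:hit} gives $p_k\to1$ for $k\le w^2-6\eps n$. As $\eps$ is arbitrary and $w^2\ge c^2n$, the set $S$ is a trap.
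\end{proof}

\subsection{Comments}

\begin{enumerate}
\item The thin sets cannot be omitted. A finite $1/n$-net of a subsphere of dimension $\lfloor n/2\rfloor$ is stable, yet almost every hyperplane misses it.
\item Instability costs a constant fraction of the dimension. If $S$ is not stable, Lemma \ref{lem:nec} gives $q(S)\le w-\delta\sqrt n$ along a subsequence, for some $\delta>0$. Along it, Lemma \ref{lem:quad} shows that subspaces of codimension $(1-\eps)w^2$ miss a fixed neighborhood of $S$ whp, for some $\eps>0$.
\item Whenever Gordon's inequality is tight, the proof of Lemma \ref{lem:suff} finds a minimizer to accuracy $\eps\sqrt n$ from a number of products with $A$ and $A^T$ that does not grow with $n$. We make no claim about the time needed to choose the points $x_k$.
\item Reversing the signs in the definition of the $y_k$ gives $E\max_{x\in S}|A_mx|\ge\sqrt m+w-o(\sqrt n)$ for stable $S$. This matches the classical upper bound $\sqrt m+w$. So tightness for the smallest restricted singular value forces tightness for the largest.
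\item Our proofs use the linear regime and give no rates of convergence.
\end{enumerate}

\section{Discussion -- the criterion at work}\label{sec:disc}

\subsection{Convex sets and thick sets}

Let $S$ be the intersection of the sphere with a closed convex cone, and let $\Pi$ be the projection onto the cone. Then $|\Pi g-\Pi g'|^2\le(\Pi g-\Pi g')^T(g-g')$. For $\rho$-correlated vectors the right side has mean $2(1-\rho)E|\Pi g|^2$. Since $|\Pi g|$ concentrates, the exact maximizers $x=\Pi g/|\Pi g|$ satisfy $Ex^Tx'\ge\rho-o(1)$. The minimum in (\ref{eq:Delta}) concentrates too, so $S$ is stable. This is how the convex sets of \cite{Stojnic,ALMT} fit the criterion.

Call $S$ \emph{thick} if there is a $K$ such that, for every small fixed $s$ and all large $n$, $S$ fills at least a fraction $K^{-n}$ of the area of every cap of radius $s$ centered in $S$. Normalized area then makes every point of $S$ $(CK,n-1,s)$-dense. Lemma \ref{lem:hit} and Theorems \ref{thm:approx} and \ref{thm:main} show that \emph{a thick set is a trap if and only if it is stable}.

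\subsection{A non-convex family with both behaviors}

Let $Z\sim N(0,1)$. Suppose that $f$ satisfies $Ef(Z)^2=1$, and that every near-maximizer of $g^Tx$ over $S$ is within $o(1)$ of $(f(g_i))_{i\le n}/\sqrt n$. If $\hat f_k$ are the Hermite coefficients of $f$, stability says that $\sum_k\hat f_k^2\rho^k\ge\rho$ on $(0,1)$. The left side is convex and equals $1$ at $\rho=1$. So $S$ is stable if and only if
\begin{equation}\label{eq:AT}
Ef'(Z)^2=\sum_kk\hat f_k^2\le1 .
\end{equation}
In particular, a jump in $f$ rules out a trap.

As an example, we ask when the null space contains a positive vector with comparable entries. For $0<\alpha<1$ and $\beta>\sqrt2$ let
\[
S=\{x\in S^{n-1}:\ \alpha\le\sqrt n\,x_i\le\beta\text{ for all }i\}.
\]
The cone over $S$ is not convex: the normalized midpoint of two distinct points with $\sqrt n\,x_1=\beta$ violates the upper bound.

Let $f(z)=\min\{\beta,\max\{\alpha,az\}\}$, where $a>0$ is determined by $Ef(Z)^2=1$. Put $p=P(\alpha<aZ<\beta)$. The vector $(f(g_i))$ maximizes the strongly concave function $g^Tv-|v|^2/(2a)$ over the box $[\alpha,\beta]^n$, and changing $a$ by $o(1)$ makes its norm exactly $\sqrt n$. So all near-maximizers over $S$ have the required form, and $w=(ap+o(1))\sqrt n$.

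The set $S$ is thick. For $y\in S$, let $\bar y\le1$ be the mean of the numbers $b_i=\sqrt n\,y_i$. Averaging $(b_i-\alpha)(\beta-b_i)\ge0$ gives $\beta\bar y\ge1+\alpha(\beta^2-1)/(\alpha+\beta)$. Adding $t$ to every $b_i$ and renormalizing sends $b_i$ to $b_i+t(1-b_i\bar y)+O(t^2)$. For small $t$ this puts all the $b_i$ inside $[\alpha,\beta]$ with a margin proportional to $t$. So $S$ contains the radial projection of a cube, of side proportional to $t/\sqrt n$, within $O(t)$ of $y$. A volume comparison gives thickness.

By (\ref{eq:AT}), \emph{$S$ is a trap if and only if $a^2p\le1$}, and then the exact threshold is $m/n=a^2p^2$. Both cases occur for every $\beta>\sqrt2$. As $\alpha\to1$ we have $a\to0$, so $S$ is a trap. At $\alpha=0$ the odd extension of $f|_{[0,\infty)}$ is not linear, so the strict Poincar\'e inequality gives $a^2p>1$. By continuity $S$ is not a trap for small $\alpha$.

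\section{Conclusion}\label{sec:conc}

We determined the sets for which Gordon's escape through a mesh theorem is optimal in the linear regime, answering the question of \cite{Stojnic}. The criterion involves no random matrix. At large scales it is a condition on the near-maximizers of two correlated linear Gaussian processes, and at small scales it is a condition on Hausdorff content. The argument also shows that tightness of Gordon's inequality at one aspect ratio implies tightness at all of them. Extending the characterization to sets with $w^2=o(n)$, and making it quantitative, are natural next steps.

\begin{thebibliography}{99}

\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~Starr. An extended variational principle for the SK spin-glass model. \emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{AT} J.~de Almeida and D.~Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A}, 11:983--990, 1978.

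\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy, and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294, 2014.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.

\bibitem{Bobkov} S.~Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.}, 25:206--214, 1997.

\bibitem{Bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{CIM} H.-B.~Chen, V.~Issa, and J.-C.~Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{CM} B.~Collins and S.~Matsumoto. On some properties of orthogonal Weingarten functions. \emph{J. Math. Phys.}, 50:113516, 2009.

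\bibitem{DEZ} J.~Ding, R.~Eldan, and A.~Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.}, 43:3468--3493, 2015.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, 1317:84--106, 1988.

\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233:1--12, 2003.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Mattila} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{MR} A.~Montanari and E.~Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. \emph{IEEE Trans. Inform. Theory}, 62:1458--1484, 2016.

\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron; The free energy of the spherical random perceptron. Preprints, github.com/openai/math, 2026.

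\bibitem{Panchenko} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{Phelps} R.~Phelps. Convex sets and nearest points. \emph{Proc. Amer. Math. Soc.}, 8:790--797, 1957.

\bibitem{Stojnic} M.~Stojnic. Meshes that trap random subspaces. arXiv preprint, April 2013.

\bibitem{StojnicLift} M.~Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.

\bibitem{StojnicFl} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

\bibitem{Toninelli} F.~Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.}, 60:764--767, 2002.

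\end{thebibliography}

\end{document}
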